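# Optimal error rates for the nudged particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nudged particle filter of Akyildiz and Míguez moves some of its $N$ particles towards higher likelihood and leaves the weights uncorrected. Its $L_p$ error is known to be at most $c/\sqrt N$ if at most $\sqrt N$ particles are moved. For $d$-dimensional observations with noise level $\sigma$, however, the constant obtained at time $t$ is of order $\sigma^{-dt}$. Under the same assumption, we prove a bound for any number $M$ of moved particles that is sharp in $N$, $M$ and the concentration of the likelihood. We then give a nudging rule that moves every particle, still with uncorrected weights, and has error of order $\min\{(N\sigma^d)^{-1/2},N^{-\beta/(2\beta+d)}\}$ for all bounded test functions. Here $\beta\le2$ is the smoothness of the transition kernel in the observed directions. The resulting filter converges uniformly in $\sigma$, which the bootstrap filter does not. No filter that accesses the dynamics only through $N$ independent simulations has a better worst-case rate. For Gaussian noise, we also determine, up to constants, how many particles must be nudged to reach a given accuracy.

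## 1 Introduction

### 1.1 Background

Particle filters approximate the posterior law $\pi_t$ of the state of a state-space model (SSM) by $N$ random samples. The bootstrap particle filter (BPF) of Gordon et al (1993) needs only a simulator of the dynamics. It degenerates when the likelihood $g_t$ is so concentrated that few samples fall where it is large.

Akyildiz and Míguez (2020) proposed the nudged particle filter (NuPF) for this situation and for misspecified dynamics. It moves $M$ particles to points of higher likelihood and then applies the bootstrap weights, so no transition density is evaluated. Their Theorem 1 states that, for positive bounded likelihoods and $M\le\sqrt N$,
$$
\|(\varphi,\pi_t^N)-(\varphi,\pi_t)\|_p\le\frac{c_{t,p}\|\varphi\|_\infty}{\sqrt N}.\tag{1.1}
$$
Thus a little nudging is harmless as $N\to\infty$, but (1.1) does not show that it helps. The constant in their proof contains the factor $\prod_{s\le t}\|g_s\|_\infty/(g_s,\xi_s)$, where $\xi_s$ is the predictive law. For observation noise of size $\sigma$ in dimension $d$, this factor is of order $\sigma^{-dt}$.

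Later analyses treat nudging as a change of model. González et al (2024) prove that it can increase the model evidence. Del Moral and Gerber (2026) bound, uniformly in time, the distance between the filters of the nudged and original models when the nudge is small. Both keep the likelihood fixed. Zhumekenov et al (2026) construct particle filters for vanishing noise and linear observations, using transition densities or diffusion bridges.

When only a simulator is available, one can weight the particles with a widened kernel (Del Moral et al 2001). Calvet and Czellar (2011) obtain the rate $N^{-2/(4+d)}$ in this way, with a constant that depends on the curvature of the observation density. Reweighting alone cannot make the error for bounded test functions small uniformly in $\sigma$: if $N\sigma^d$ is small, there is typically no particle where the posterior is concentrated.

The closest algorithms to the one studied here are those of Frei and Künsch (2013) and Wigren et al (2018). For linear-Gaussian observations, they flatten the weights and also shift the particles towards the data. We are not aware of error bounds for them that are uniform in the noise.

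### 1.2 Contribution

We improve (1.1) in three steps.

- First, we remove the restriction on $M$ and sharpen the constant, with no new assumption. The error is of order $\sqrt{K/N}+KM/N$, where $K$ measures the concentration of the likelihood and is of order $\sigma^{-d}$ in the example above (Theorem 1 and Corollary 1).
- Second, we show that nudging can reduce the error. Contracting the observation residual of every particle, with a random change of sign, gives a rate that is never worse than that of the BPF and holds uniformly in $\sigma$ (Theorem 2). The observations may be nonlinear, and their noise may be non-Gaussian with a different scale in each coordinate. For mixing kernels the bound is also uniform in time (Theorem 3).
- Finally, we prove matching lower bounds (Theorems 4 and 5). For Gaussian noise they identify the number of particles that must be nudged (Corollary 2).

The table shows the resulting number of particles for error $\epsilon$ at a fixed time $t$, up to constants. The last three rows are sharp.

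| Method | Particles |
|---|---|
| Arbitrary nudging of $\sqrt N$ particles, by (1.1) | $\epsilon^{-2}\sigma^{-2dt}$ |
| The same, by Corollary 1 | $\epsilon^{-2}\sigma^{-2d}$ |
| BPF | $\epsilon^{-2}\sigma^{-d}$ |
| Contraction nudging, by Theorem 2 | $\epsilon^{-2}\min\{\sigma^{-d},\epsilon^{-d/\beta}\}$ |

Several ingredients are classical. We propagate errors over time by the usual induction and telescoping arguments (Del Moral 2004; Le Gland and Oudjane 2004). The term $\sqrt{K/N}$ is familiar from importance sampling (Agapiou et al 2017). The exponent $\beta/(2\beta+d)$ is that of nonparametric regression (Stone 1980), and random signs on a fine partition are a standard device for lower bounds.

### 1.3 Organisation

Section 2 sets out the models and Section 3 the algorithm. The results are stated in Section 4 and their scope is discussed in Section 5. All proofs are in the appendices.

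### 1.4 Notation

The state space $\mathsf X$ is a Borel subset of $\mathbb R^{d_x}$, and all functions are measurable. We write $(\varphi,\mu)=\int\varphi\,d\mu$ and, for a kernel $\tau$, $\tau\varphi(x')=\int\varphi(x)\tau(dx|x')$. The Euclidean, supremum and $L_p$ norms are $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_p$. The error of a random probability measure $\hat\mu$ is
$$
\mathcal E_p(\hat\mu,\mu)=\sup_{\|\varphi\|_\infty\le1}\|(\varphi,\hat\mu)-(\varphi,\mu)\|_p .
$$
Constants denoted $c_p$ depend only on $p$ and may change from line to line.

## 2 Background

### 2.1 State space models

An SSM consists of a prior $\pi_0$, Markov kernels $\tau_t$ and likelihoods $g_t(x)=g_t(y_t|x)$. The observations $y_t$ are fixed. The predictive and filtering laws satisfy
$$
(\varphi,\xi_t)=(\tau_t\varphi,\pi_{t-1}),\qquad(\varphi,\pi_t)=\frac{(g_t\varphi,\xi_t)}{(g_t,\xi_t)},
$$
and the evidence is $\mathsf p(y_{1:t})=\prod_{s\le t}(g_s,\xi_s)$. The hypothesis of (1.1) is the following.

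**Assumption 1.** Each $g_t$ is positive and bounded.

### 2.2 Informative observations

To describe concentrated likelihoods we use the model $y_t=H_t(x_t)+\Sigma v_t$. Here $H_t:\mathsf X\to\mathbb R^d$, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $0<\sigma_j\le1$, and $v_t$ has density $k$. Fix $\beta\in(0,2]$.

**Assumption 2.** The likelihood is $g_t(x)=k(\Sigma^{-1}(H_t(x)-y_t))/\det\Sigma$. The density $k$ is positive and bounded, and it is a non-increasing function of each of $|v_1|,\dots,|v_d|$. The moment $k_\beta=\int|v|^\beta k(v)dv$ is finite. There are maps $\theta_t:\mathsf X\times\mathbb R^d\to\mathsf X$ such that
$$
\theta_t(x,0)=x,\qquad H_t(\theta_t(x,\Delta))=H_t(x)+\Delta .
$$

The map $\theta_t$ shifts the predicted observation by $\Delta$. If $H_t$ is a matrix of full row rank, we can take $\theta_t(x,\Delta)=x+H_t^\top(H_tH_t^\top)^{-1}\Delta$. Proposition 1 covers nonlinear $H_t$.

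## 3 Nudged particle filter

### 3.1 General algorithm

We allow two kinds of nudging: independent moves by a Markov kernel $\kappa_t$, and arbitrary moves of at most $M$ particles.

**Algorithm 1 (NuPF).** Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$. For $t\ge1$:

1. *Sampling.* Draw $\bar x_t^{(i)}\sim\tau_t(\cdot|x_{t-1}^{(i)})$ independently.
2. *Nudging.*
   - (a) Draw $\hat x_t^{(i)}\sim\kappa_t(\cdot|\bar x_t^{(i)})$ independently.
   - (b) Replace at most $M$ of these points by arbitrary points, and call the result $\tilde x_t^{(1)},\dots,\tilde x_t^{(N)}$. The choices may be random and may depend on everything generated so far.
3. *Weighting.* Set $\tilde\pi_t^N=\sum_iw_t^{(i)}\delta_{\tilde x_t^{(i)}}$, with normalised weights $w_t^{(i)}\propto g_t(\tilde x_t^{(i)})$.
4. *Resampling.* Draw $x_t^{(i)}\sim\tilde\pi_t^N$ independently and set $\pi_t^N=\frac1N\sum_i\delta_{x_t^{(i)}}$.

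The filter in (1.1) is the special case in which $\kappa_t$ is the identity and step 2(b) applies a map $\alpha_t$. The independent nudging variant of Akyildiz and Míguez (2020) omits step 2(b) and uses $\kappa_t(\cdot|x)=(1-\frac MN)\delta_x+\frac MN\delta_{\alpha_t(x)}$. Omitting step 2 altogether gives the BPF.

### 3.2 How to nudge

Let Assumption 2 hold. Choose a bandwidth $h>0$ and a radius $R\in(0,\infty]$, and set
$$
h_j=(\sigma_j^2+h^2)^{1/2},\qquad D=\operatorname{diag}(h_1,\dots,h_d).
$$

**Algorithm 2 (contraction nudging).** Given a particle $x$, let $u=H_t(x)-y_t$. If $|D^{-1}u|>R$, keep $x$. Otherwise:

1. Draw $\zeta$ uniformly on $(0,1)$. Put $s_j=1$ if $\zeta\le\frac12(1+\sigma_j/h_j)$ and $s_j=-1$ if not. Let $S=\operatorname{diag}(s_1,\dots,s_d)$.
2. Move $x$ to $\theta_t(x,\,S\Sigma D^{-1}u-u)$.

By the NuPF with contraction nudging we mean Algorithm 1 with this kernel $\kappa_t$ and without step 2(b). If $R=\infty$, every particle is nudged.

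The new residual is $S\Sigma D^{-1}u$, so the new likelihood is
$$
k(D^{-1}u)/\det\Sigma\ \ge\ g_t(x).\tag{3.1}
$$
For each value of $S$, the move is therefore a nudging operator in the sense of Akyildiz and Míguez (2020, Definition 1). If $k$ is standard Gaussian, all $\sigma_j=\sigma$, and $H_t$ is a matrix with orthonormal rows, the move is the gradient step $x+\gamma\nabla\log g_t(x)$ with random step size $\gamma=\sigma^2(1\mp\sigma/h_1)$.

The signs are chosen so that $\mathbb E[SD]=\Sigma$. This cancels the bias of first order in $h$.

## 4 Analysis

### 4.1 Convergence in $L_p$

Because the weights are normalised, a nudge that multiplies the unnormalised posterior by a constant creates no bias. We therefore measure the bias of $\kappa_t$ only after dividing by a *gain* $a_t>0$, which we are free to choose. Choose also a number $B_t\ge\|\tau_tg_t\|_\infty$, and define
$$
\Lambda_t=\frac{B_t}{(g_t,\xi_t)}\ge1,\qquad K_t=\frac{\|g_t\|_\infty}{a_tB_t},\qquad
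b_t=\frac1{B_t}\sup_{\|\varphi\|_\infty\le1}\Big\|\frac{\tau_t\kappa_t(g_t\varphi)}{a_t}-\tau_t(g_t\varphi)\Big\|_\infty .
$$
The error made in one step is governed by
$$
r_t=\sqrt{\frac{K_t}N}+\frac{K_tM}N+b_t .
$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for all $N,t\ge1$, $0\le M\le N$ and $p\ge1$,*
$$
\mathcal E_p(\pi_t^N,\pi_t)\le c_p\,2^t\Lambda_1\cdots\Lambda_t\,\max_{s\le t}r_s .
$$

**Corollary 1.** *Under Assumption 1, nudge any $M$ particles by any map, or nudge each particle independently with probability $M/N$. With $K=\max_{s\le t}\|g_s\|_\infty/B_s$,*
$$
\mathcal E_p(\pi_t^N,\pi_t)\le c_p\,2^t\Lambda_1\cdots\Lambda_t\Big(\sqrt{\frac KN}+\frac{KM}N\Big).
$$

Appendix A proves both statements. Taking $M\le\sqrt N$ recovers (1.1). The height $\|g_s\|_\infty$ now enters only once, because the factors $\Lambda_s$ involve the smoothed likelihood $\tau_sg_s$.

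Theorem 1 also shows how nudging can help: a large gain makes $K_t$ small. To keep $b_t$ small at the same time, we need regularity of the transition kernel across the level sets of $H_t$.

**Assumption 3.** We have $\tau_t(dx|x')=\int_{\mathbb R^d}f_t(dx|x',u)\,du$, where $f_t(\cdot|x',u)$ is a nonnegative kernel carried by $\{H_t=u\}$, with mass at most $B$. For all $t$, $x'\in\mathsf X$, $w\in\mathbb R^d$ and $\|\varphi\|_\infty\le1$, the function
$$
F_w(u)=\int\varphi(\theta_t(x,w-u))\,f_t(dx|x',u)
$$
satisfies, for some vector $\ell=\ell(t,x',w,\varphi)$,
$$
|F_w(u)-F_w(w)-\ell\cdot(u-w)|\le L|u-w|^\beta\qquad\text{for all }u\in\mathbb R^d.\tag{4.1}
$$

The algorithm never evaluates $f_t$. The following criterion is proved in Appendix C.

**Proposition 1.** *Let $\mathsf X=\mathbb R^{d_x}$ and suppose that the following hold uniformly in $t$ and $x'$.*

*(i) $H_t$ is $C^3$, its derivatives of orders one to three are bounded, and its Jacobian $J$ satisfies $JJ^\top\succeq cI_d$ for some $c>0$.*

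*(ii) $\tau_t(\cdot|x')$ has a $C^2$ density $m$, and $\int\sup_{|e|\le1}(m+|\nabla m|+|\nabla^2m|)(x+e)\,dx$ is bounded.*

*Let $\theta_t(\cdot,\Delta)$ be the time-one flow of $\dot x=J^\top(JJ^\top)^{-1}\Delta$. Then $\theta_t$ is as required in Assumption 2, and Assumption 3 holds for every $\beta\in(0,2]$.*

Condition (ii) holds whenever the transition ends by adding independent Gaussian noise with a fixed nonsingular covariance. This includes the discretised Lorenz 63 and Lorenz 96 models of Akyildiz and Míguez (2020).

**Lemma 1.** *Let Assumptions 2 and 3 hold and use contraction nudging. Then $\|\tau_tg_t\|_\infty\le B$, and the choices $B_t=B$ and $a_t=\det D/\det\Sigma$ give*
$$
K_t=\frac{\|k\|_\infty}{B\det D},\qquad b_t\le\frac{Lk_\beta}Bh^\beta+2\int_{|v|>R}k(v)\,dv .
$$
*The expected number of particles moved at time $t$ is at most $NB(2R)^d\det D$.*

Neither $K_t$ nor $b_t$ blows up as $\Sigma\to0$. To balance them, let $\varepsilon_N\in(0,1]$ be the solution of
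$$
N\varepsilon_N^2\prod_{j=1}^d\max\{\sigma_j,\varepsilon_N^{1/\beta}\}=1 .\tag{4.2}
$$
Then
$$
\varepsilon_N\le\min\big\{(N\det\Sigma)^{-1/2},\ N^{-\beta/(2\beta+d)}\big\},\tag{4.3}
$$
with equality if all the $\sigma_j$ coincide.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Apply contraction nudging to all particles, with $R=\infty$ and $h=\varepsilon_N^{1/\beta}$. Then, for all $N,t\ge1$, $p\ge1$ and $\sigma_1,\dots,\sigma_d\in(0,1]$,*
$$
\mathcal E_p(\pi_t^N,\pi_t)\le C\,\frac{(2B)^t}{\mathsf p(y_{1:t})}\,\varepsilon_N,
$$
*where $C$ depends only on $p$, $\|k\|_\infty$, $k_\beta$, $B$ and $L$.*

Lemma 1 and Theorem 2 are proved in Appendix B.

The prefactor depends on the noise only through the evidence, which does not degenerate for typical data. Indeed, if the data come from the model, then for all $A,c>0$,
$$
\mathbb P(\mathsf p(y_{1:t})<c)\le\mathbb P(|y_{1:t}|>A)+c(2A)^{dt}.
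$$
Since $|y_s|\le|H_s(x_s)|+|v_s|$, the right-hand side can be made small uniformly in $\Sigma$.

### 4.2 Uniform convergence

Akyildiz and Míguez (2020) sketch a time-uniform version of (1.1) for mixing kernels and likelihoods bounded away from zero. Under one-step mixing, the next result needs no pointwise lower bound on the likelihoods.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\tau_t(\cdot|x)\ge\eta\,\tau_t(\cdot|x')$ for some $\eta>0$ and all $t,x,x'$. Then*
$$
\mathcal E_p(\pi_t^N,\pi_t)\le c_p\,\eta^{-4}\max_{s\le t}\Lambda_sr_s .
$$
*In the setting of Theorem 2, if also $\inf_t(g_t,\xi_t)\ge z>0$, then $\sup_t\mathcal E_p(\pi_t^N,\pi_t)\le C\varepsilon_N/(\eta^4z)$, with $C$ depending on the same quantities as there.*

The proof is in Appendix D.

### 4.3 Optimality

The lower bounds already hold at $t=1$. Let $\mathsf X=\mathbb R^d\times[0,1)$, with points $x=(u,z)$, and let
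$$
H_1(u,z)=u,\qquad\theta_1((u,z),\Delta)=(u+\Delta,z),\qquad y_1=0 .
$$
The likelihood is as in Assumption 2. Write $q$ for the standard normal density on $\mathbb R^d$.

Let $\mathcal C_L$ be the set of laws $\xi$ on $\mathsf X$ with $u$-marginal $q$ for which the kernel $\tau_1(\cdot|x')=\xi$ satisfies Assumption 3 with constants $B=1$ and $L$. On this class the evidence is
$$
\int k(v)q(\Sigma v)dv\ \ge\ p_0:=\int k(v)q(v)dv>0 .
$$
Theorem 2 therefore gives an error $O(\varepsilon_N)$ on $\mathcal C_L$, uniformly in $\Sigma$.

**Theorem 4.** *There are $L_0,c>0$, depending only on $d,\beta,k$, with the following property. Let $\hat\pi$ be any probability measure computed from $N$ independent draws from $\xi$ and auxiliary randomness, by a rule that does not depend on $\xi$. Then, for all $L\ge L_0$, $N$ and $\Sigma$,*
$$
\sup_{\xi\in\mathcal C_L}\mathcal E_2(\hat\pi,\pi_1)\ge c\,\varepsilon_N .
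$$
*If condition (4.1) is dropped from the class, the supremum is at least $c\min\{1,(N\det\Sigma)^{-1/2}\}$.*

The proof is in Appendix E. The second statement shows that some regularity is necessary for any such method to improve on the BPF.

For $\beta=2$, the densities used in the proof have bounded $u$-derivatives of every order. Further smoothness in the observed directions thus cannot improve the rate. This barrier at order two is classical for nonnegative kernels, and here it applies to every method that returns a probability measure.

We turn to the number of nudged particles. Let $\xi^\circ(du,dz)=q(u)\,du\,dz$, and let $\bar M$ be an upper bound on the expected number of particles moved in step 2 of Algorithm 1.

**Theorem 5.** *Let $k=q$, $\Sigma=\sigma I_d$ and $\xi=\xi^\circ$, and put $K=\|g_1\|_\infty=(2\pi\sigma^2)^{-d/2}$.*

*(a) If $M$ particles are nudged by $(u,z)\mapsto(0,z)$, then $\mathcal E_1(\pi_1^N,\pi_1)\ge\frac12\min\{1,KM/N\}$.*

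*(b) There are $c,\epsilon_0>0$, depending only on $d$, such that every instance of Algorithm 1 with $\mathcal E_2(\pi_1^N,\pi_1)\le\epsilon\le\epsilon_0$ satisfies*
$$
N\sigma^d+\frac{\bar M}{\log^{d/2}(1/\epsilon)}\ge\frac c{\epsilon^2}.
$$

Part (a), together with part (b) for $\bar M=0$, shows that both terms in Corollary 1 are needed. In particular, the BPF does not converge uniformly in $\sigma$.

**Corollary 2.** *Let $k=q$, $\Sigma=\sigma I_d$ and $L\ge L_0$. Consider the condition*
$$
N\sigma^d\ge A\epsilon^{-2}\qquad\text{or}\qquad\Big[N\ge A\epsilon^{-2-d/\beta}\ \text{ and }\ \bar M\ge A\epsilon^{-2}\log^{d/2}(1/\epsilon)\Big].\tag{4.4}
$$
*There are $A_1,A_2,\epsilon_0>0$, depending only on $d,\beta,L$, such that the following hold for $\epsilon\le\epsilon_0$. If (4.4) holds with $A=A_2$, then some NuPF with $N$ particles moves at most $\bar M$ of them on average and has $\mathcal E_2\le\epsilon$ throughout $\mathcal C_L$, with a nudging rule that does not depend on $\xi$. Conversely, if such a NuPF exists, then (4.4) holds with $A=A_1$.*

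Both results are proved in Appendix F. As $\sigma\to0$, the number of nudged particles that is necessary and sufficient for the optimal rate is thus of order
$$
N^{2\beta/(2\beta+d)}(\log N)^{d/2}.
$$
This is of larger order than $\sqrt N$ exactly when $d\le2\beta$.

## 5 Conclusions

Arbitrary nudging preserves the error bound of the BPF only for $M=O(\sqrt{N/K})$. Contraction nudging can be applied to all particles, and it gives a filter that converges uniformly in the observation noise at the best possible worst-case rate.

For a fixed likelihood the exponent of $N$ remains $1/2$. The improvement lies in the number of particles that may be nudged and in the dependence on the likelihood.

Theorem 4 concerns methods that use the dynamics only as a simulator, and a class with no regularity along the level sets of $H_t$. It does not exclude faster rates when transition densities are available or are smooth in all variables. For nonlinear $H_t$ we have assumed that $\theta_t$ is computed exactly.

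## A Proofs of Theorem 1 and Corollary 1

It suffices to take $p\ge2$. Put $\tilde\pi_0^N=\pi_0$. Let $\mathcal F_t$ be generated by the algorithm up to the weighting step at time $t$, with $\mathcal F_0$ trivial. Define
$$
Q_t\varphi=\frac{\tau_t(g_t\varphi)}{B_t},\qquad\Gamma_t=\frac1{Na_tB_t}\sum_{i=1}^Ng_t(\tilde x_t^{(i)})\,\delta_{\tilde x_t^{(i)}} .
$$
Then $\|Q_t\varphi\|_\infty\le\|\varphi\|_\infty$ and $\Lambda_t(Q_t\varphi,\pi_{t-1})=(\varphi,\pi_t)$. Also $\Gamma_t=(1,\Gamma_t)\tilde\pi_t^N$.

**Lemma 2.** *If $r_t\le1$ and $\psi$ is an $\mathcal F_{t-1}$-measurable function with $\|\psi\|_\infty\le1$, then*
$$
\|(\psi,\Gamma_t)-(Q_t\psi,\tilde\pi_{t-1}^N)\|_p\le c_pr_t .
$$

*Proof.* Let $Y_i=(g_t\psi)(\hat x_t^{(i)})/(a_tB_t)$. Step 2(b) changes at most $M$ terms, each bounded by $K_t$, so
$$
\Big|(\psi,\Gamma_t)-\frac1N\sum_iY_i\Big|\le\frac{2K_tM}N .
$$
Condition on $\mathcal F_{t-1}$. The $Y_i$ are then i.i.d. By the definition of $b_t$,
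$$
|\mathbb EY_i-(Q_t\psi,\tilde\pi_{t-1}^N)|\le b_t,\qquad\mathbb E|Y_i|\le1+b_t\le2 .
$$
Since $|Y_i|\le K_t$, we have $\mathbb E|Y_i|^l\le2K_t^{l-1}$ for $l\ge1$.

The inequality of Rosenthal (1970) states that independent centred variables $X_i$ satisfy
$$
\mathbb E\Big|\sum_iX_i\Big|^p\le c_p\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{p/2}+\sum_i\mathbb E|X_i|^p\Big].
$$
As $r_t\le1$ implies $K_t\le N$, it gives
$$
\mathbb E\Big|\sum_i(Y_i-\mathbb EY_i)\Big|^p\le c_p\big[(NK_t)^{p/2}+NK_t^{p-1}\big]\le2c_p(NK_t)^{p/2}.
$$
Adding the three contributions proves the lemma. ∎

We next bound the resampling error. We have $1/\Lambda_t=(Q_t1,\pi_{t-1})\le K_t+b_t$, so $K_t$ or $b_t$ is at least $1/(2\Lambda_t)$. In either case $N^{-1/2}\le2\Lambda_tr_t$. Rosenthal's inequality, applied conditionally on $\mathcal F_t$, then gives
$$
\|(\varphi,\pi_t^N)-(\varphi,\tilde\pi_t^N)\|_p\le c_pN^{-1/2}\le2c_p\Lambda_tr_t\qquad\text{for }\|\varphi\|_\infty\le1.\tag{A.1}
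$$

Since $\mathcal E_p\le2$, we may assume that $r_s\le1$ for all $s\le t$. Let $e_s=\mathcal E_p(\tilde\pi_s^N,\pi_s)$, so that $e_0=0$. For $\|\varphi\|_\infty\le1$, Lemma 2 yields
$$
\|\Lambda_s(\varphi,\Gamma_s)-(\varphi,\pi_s)\|_p\le\Lambda_s(c_pr_s+e_{s-1}).
$$
Apply this to $\varphi$ and to the constant function $1$ in the identity
$$
(\varphi,\tilde\pi_s^N)-(\varphi,\pi_s)=\big[\Lambda_s(\varphi,\Gamma_s)-(\varphi,\pi_s)\big]+(\varphi,\tilde\pi_s^N)\big[1-\Lambda_s(1,\Gamma_s)\big].
$$
We obtain $e_s\le2\Lambda_s(c_pr_s+e_{s-1})$, and hence $e_t\le c_p2^{t+1}\Lambda_1\cdots\Lambda_t\max_{s\le t}r_s$. Together with (A.1), this proves Theorem 1.

For Corollary 1, take $a_t=1$. If $\kappa_t$ is the identity, then $b_t=0$. For independent nudging, step 2(b) is absent and $b_t\le2K_tM/N$. ∎

## B Proofs of Lemma 1 and Theorem 2

Fix $x'$ and $\|\varphi\|_\infty\le1$, and write $w=w(v)=y_t+\Sigma v$. Assumption 3 and a change of variables give
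$$
\tau_t(g_t\varphi)(x')=\int k(v)F_w(w)\,dv .\tag{B.1}
$$
Taking $\varphi=1$ shows that $\tau_tg_t\le B$. The formula for $K_t$ follows from $\|g_t\|_\infty=\|k\|_\infty/\det\Sigma$.

Suppose first that $R=\infty$. By (3.1),
$$
\tau_t\kappa_t(g_t\varphi)(x')=\mathbb E_S\int\frac{k(D^{-1}u)}{\det\Sigma}\,F_{y_t+S\Sigma D^{-1}u}(y_t+u)\,du .
$$
For each value of $S$, substitute $u=SDv$. Since $S\Sigma D^{-1}u=\Sigma v$ and $k(Sv)=k(v)$, we get
$$
a_t^{-1}\tau_t\kappa_t(g_t\varphi)(x')=\int k(v)\,\mathbb E_SF_w\big(w+(SD-\Sigma)v\big)\,dv .\tag{B.2}
$$
Because $\mathbb Es_j=\sigma_j/h_j$,
$$
\mathbb E_S(SD-\Sigma)v=0,\qquad\mathbb E_S|(SD-\Sigma)v|^2=\sum_j(h_j^2-\sigma_j^2)v_j^2=h^2|v|^2 .
$$
For each $v$, the linear term in (4.1) therefore has mean zero. By Jensen's inequality, the remainder has mean absolute value at most $Lh^\beta|v|^\beta$. Hence (B.1) and (B.2) differ by at most $Lk_\beta h^\beta$.

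For finite $R$, the integrand changes only where $|D^{-1}u|>R$. By (3.1), it changes there by at most $2k(D^{-1}u)/\det\Sigma$. The residual $u$ has density at most $B$, so (B.2) changes by at most $2B\int_{|v|>R}k$. This proves the bound on $b_t$.

The same density bound shows that a particle is moved with probability at most $B(2R)^d\det D$. Lemma 1 follows.

For Theorem 2, note that $h_j\ge\max\{\sigma_j,h\}$, so (4.2) gives $(N\det D)^{-1/2}\le\varepsilon_N$. By Lemma 1,
$$
r_s\le\Big(\sqrt{\|k\|_\infty/B}+Lk_\beta/B\Big)\varepsilon_N .\tag{B.3}
$$
Since $\Lambda_1\cdots\Lambda_t=B^t/\mathsf p(y_{1:t})$, Theorem 1 completes the proof. ∎

## C Proof of Proposition 1

We drop $t$ and $x'$ from the notation. Constants $C$ depend only on the dimensions and on the bounds in (i) and (ii).

The matrix $V=J^\top(JJ^\top)^{-1}$ is $C^2$ and is bounded together with its first two derivatives. Thus $\theta_\Delta=\theta(\cdot,\Delta)$ is a diffeomorphism with inverse $\theta_{-\Delta}$, and $s\mapsto\theta_{s\Delta}$ is the flow of $V\Delta$. Since $JV=I_d$, we have $H\circ\theta_\Delta=H+\Delta$.

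*Transport between level sets.* Let $\lambda_u$ be surface measure on $\{H=u\}$ divided by $(\det JJ^\top)^{1/2}$. The coarea formula reads $dx=\lambda_u(dx)du$, so we take $f(dx|u)=m(x)\lambda_u(dx)$. Put $T_\Delta\phi=(\phi\circ\theta_\Delta)\det\nabla\theta_\Delta$. We claim that, for all $u$ and $\Delta$,
$$
(\phi,\lambda_{u+\Delta})=(T_\Delta\phi,\lambda_u).\tag{C.1}
$$
Let $\phi$ be continuous with compact support. Both sides are continuous in $u$, because $H$ is a submersion. Their integrals against any bounded $\chi(u)$ agree, because a change of variables gives
$$
\int\chi(H-\Delta)\,\phi\,dx=\int\chi(H)\,T_\Delta\phi\,dx .
$$
So (C.1) holds for such $\phi$. As an identity of Radon measures, it extends to all nonnegative or integrable $\phi$.

*A bound on each level set.* Let $\bar m=m+|\nabla m|+|\nabla^2m|$ and $m^*(x)=\sup_{|e|\le1}\bar m(x+e)$. Choose $r>0$ such that $|\theta_\Delta(x)-x|\le1$ and $\det\nabla\theta_\Delta\le2$ whenever $|\Delta|\le r$. For these $\Delta$, (C.1) gives $(\bar m,\lambda_u)\le2(m^*,\lambda_{u-\Delta})$. Averaging over $|\Delta|\le r$ yields
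$$
\sup_u(\bar m,\lambda_u)\le C\int m^*dx\le C .\tag{C.2}
$$
In particular, the masses of $f(\cdot|u)$ are bounded.

*Taylor expansion.* By (C.1), $F_w(w+\Delta)=(\varphi\,T_\Delta m,\lambda_w)$. Let $\mathcal L\phi=\operatorname{div}(\phi V\Delta)$. Liouville's formula $\frac d{ds}T_{s\Delta}\phi=T_{s\Delta}\mathcal L\phi$, used twice, gives
$$
T_\Delta m=m+\mathcal Lm+\int_0^1(1-s)\,T_{s\Delta}\mathcal L^2m\,ds .
$$
The term $(\varphi\mathcal Lm,\lambda_w)$ is linear in $\Delta$. By (C.2), it equals $\ell\cdot\Delta$ with $|\ell|\le C$. Since $|\mathcal L^2m|\le C|\Delta|^2\bar m$, (C.1) and (C.2) bound the remainder by $C|\Delta|^2$. This is (4.1) for $\beta=2$.

The remainder is also at most $C(1+|\Delta|)$, which gives the case $1\le\beta<2$. For $\beta<1$, take $\ell=0$ and use $|F_w(w+\Delta)-F_w(w)|\le C\min\{1,|\Delta|\}$. ∎

## D Proof of Theorem 3

We use the notation of Appendix A. We may again assume that $p\ge2$ and that $r_s\le1$ for $s\le t$. Fix $\|\varphi\|_\infty\le1$, and let $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity.

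The mixing condition gives $Q_l(\cdot|x)\ge\eta Q_l(\cdot|x')$, and hence $\inf Q_{s,t}1\ge\eta\sup Q_{s,t}1$. The Markov kernels
$$
P_l\phi=\frac{Q_l(\phi\,Q_{l,t}1)}{Q_{l-1,t}1}
$$
therefore satisfy $P_l(\cdot|x)\ge\eta^2P_l(\cdot|x')$. Each contracts oscillations by a factor $1-\eta^2$. So $Q_{s,t}\varphi/Q_{s,t}1=P_{s+1}\cdots P_t\varphi$ has oscillation at most $2(1-\eta^2)^{t-s}$.

Define
$$
A_s=\frac{(Q_{s,t}\varphi,\tilde\pi_s^N)}{(Q_{s,t}1,\tilde\pi_s^N)},\qquad\psi_s=\frac{Q_{s,t}\varphi-A_{s-1}Q_{s,t}1}{\|Q_{s,t}1\|_\infty}.
$$
Then $A_0=(\varphi,\pi_t)$ and $A_t=(\varphi,\tilde\pi_t^N)$. The function $\psi_s$ is $\mathcal F_{s-1}$-measurable and satisfies $(Q_s\psi_s,\tilde\pi_{s-1}^N)=0$. Since $A_{s-1}$ is an average of values of $Q_{s,t}\varphi/Q_{s,t}1$,
$$
\|\psi_s\|_\infty\le2(1-\eta^2)^{t-s}.
$$
Moreover, $|A_s-A_{s-1}|\le\eta^{-1}|(\psi_s,\tilde\pi_s^N)|$.

Let $z_s=(Q_s1,\tilde\pi_{s-1}^N)$, which is at least $\eta/\Lambda_s$. We have
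$$
z_s(\psi_s,\tilde\pi_s^N)=(\psi_s,\Gamma_s)+(\psi_s,\tilde\pi_s^N)\big[z_s-(1,\Gamma_s)\big].
$$
Lemma 2 applies to both terms on the right, and gives
$$
\|A_s-A_{s-1}\|_p\le c_p\eta^{-2}(1-\eta^2)^{t-s}\Lambda_sr_s .
$$
Summing over $s$ and adding (A.1) proves the first claim. The second follows from (B.3) and $\Lambda_s\le B/z$. ∎

## E Proof of Theorem 4

Let $\epsilon>0$ be any upper bound on the worst-case error. We may assume $\epsilon\le1/24$, since both claimed rates are at most $1$.

*A family of models.* Divide $[0,1)$ into $n$ equal intervals, and call their products with $\mathbb R^d$ cells. For $\omega\in\{-1,1\}^n$, let $\varphi_\omega$ equal $\omega_l$ on the $l$th cell, and let $\bar\omega=\frac1n\sum_l\omega_l$. For $\psi:\mathbb R^d\to[0,\frac12]$, define
$$
\xi_{\psi,\omega}(du,dz)=\big[1+\psi(u)(\varphi_\omega(z)-\bar\omega)\big]\,\xi^\circ(du,dz).
$$
This is a probability measure with $u$-marginal $q$. For this model,
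$$
(\varphi_\omega,\pi_1)=\bar\omega+(1-\bar\omega^2)\bar\psi,\qquad\bar\psi=\frac{\int\psi(\Sigma v)k(v)q(\Sigma v)dv}{\int k(v)q(\Sigma v)dv}.
$$

For the first claim we use $\psi\equiv\frac12$ and the functions $\psi_j(u)=\frac12(1-e^{-|u_j|^\beta})$, $j\le d$. The function $F_w$ of Assumption 3 has the form $c_1q+c_2q\psi$, with $|c_1|\le1$ and $|c_2|\le2$. For these $\psi$, both $q$ and $q\psi$ are $\beta$-Hölder if $\beta\le1$, and have $(\beta-1)$-Hölder gradients if $\beta>1$. So all these laws, and also $\xi^\circ$, lie in $\mathcal C_{L_0}$ for some $L_0=L_0(d,\beta)$ independent of $n$.

*Reduction to nonnegative weights.* Under $\mathbb E_0$, let the draws $(U_i,Z_i)$ be i.i.d. with law $\xi^\circ$. Let $\omega$ be uniform and independent of the draws and of the auxiliary randomness. Put $\chi_i=\varphi_\omega(Z_i)$, and let $W_i\ge0$ be the $\hat\pi$-mass of the cell containing the $i$th draw. Averaging the squared error for $\xi_{\psi,\omega}$ and $\varphi_\omega$ over $\omega$ gives
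$$
\epsilon^2\ge\mathbb E_0\Big[\prod_i\big(1+\psi(U_i)(\chi_i-\bar\omega)\big)\,\big((\varphi_\omega,\hat\pi)-\bar\omega-(1-\bar\omega^2)\bar\psi\big)^2\Big].
$$
The integrand is bounded and Lipschitz in the explicit occurrences of $\bar\omega$, with constants depending only on $N$. Since $\mathbb E_0|\bar\omega|\le n^{-1/2}$, replacing $\bar\omega$ by $0$ costs $o(1)$ as $n\to\infty$, uniformly in $\psi$.

With probability at least $1-N^2/n$, the draws lie in distinct cells. Condition on such draws and on the auxiliary randomness. The factor $\prod_i(1+\psi(U_i)\chi_i)$ turns the law of $\omega$ into another product law. Under it, $\chi_i$ has mean $\psi(U_i)$ and variance at least $3/4$, and the other signs have mean zero.

Now $(\varphi_\omega,\hat\pi)$ is linear in $\omega$, and the coefficient of $\chi_i$ is $W_i$. Splitting its mean squared error into squared bias and variance, and fixing $n$ large enough, we obtain
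$$
\mathbb E_0\Big(\sum_iW_i\psi(U_i)-\bar\psi\Big)^2+\frac34\,\mathbb E_0\sum_iW_i^2\le2\epsilon^2 .\tag{E.1}
$$
The joint law of the $W_i$ and $U_i$ under $\mathbb E_0$ does not depend on $\psi$, so we may combine (E.1) for different $\psi$.

Taking $\psi\equiv\frac12$ gives $\mathbb E_0\sum_iW_i\ge1-3\epsilon$ and $\mathbb E_0\sum_iW_i^2\le3\epsilon^2$. Suppose that $G\subset\mathbb R^d$ satisfies
$$
\mathbb E_0\sum_iW_i\mathbf 1\{U_i\notin G\}\le\tfrac14 .\tag{E.2}
$$
Then, by the Cauchy–Schwarz inequality,
$$
\tfrac12\le\mathbb E_0\sum_iW_i\mathbf 1\{U_i\in G\}\le\Big(3\epsilon^2N\int_Gq\Big)^{1/2}.\tag{E.3}
$$

*The first claim.* Put $l_j=\max\{\sigma_j,\epsilon^{1/\beta}\}$. Since $\bar\psi_j\le k_\beta\sigma_j^\beta/(2p_0)$, (E.1) gives
$$
\mathbb E_0\sum_iW_i\psi_j(U_i)\le C_1l_j^\beta,\qquad C_1=\sqrt2+k_\beta/(2p_0).
$$
Let $A=(16dC_1)^{1/\beta}$ and
$$
G=\{u:\ |u_j|\le Al_j\text{ for every }j\text{ with }Al_j\le1\}.
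$$
If $Al_j\le1$ and $|u_j|>Al_j$, then $\psi_j(u)\ge(Al_j)^\beta/4$. Because the $W_i$ are nonnegative, the left side of (E.2) is at most $4dC_1A^{-\beta}=1/4$.

Also $\int_Gq\le A^d\prod_jl_j$, so (E.3) gives
$$
N\epsilon^2\prod_j\max\{\sigma_j,\epsilon^{1/\beta}\}\ge\frac1{12A^d}.
$$
If $\epsilon\le\varepsilon_N$, then by (4.2) the left side is at most $(\epsilon/\varepsilon_N)^2$. In all cases, therefore, $\epsilon\ge(12A^d)^{-1/2}\varepsilon_N$.

*The second claim.* Without (4.1), every $\psi$ is allowed. Take $G=\{u:|u_j|\le A\sigma_j\text{ for all }j\}$ and $\psi=\frac12\mathbf 1_{G^c}$. Choose $A$, depending only on $k$, so large that $\bar\psi\le1/16$. By (E.1), the left side of (E.2) is at most $2(1/16+\sqrt2\epsilon)\le1/4$. Then (E.3) gives $\epsilon^2\ge1/(12A^dN\det\Sigma)$. ∎

## F Proofs of Theorem 5 and Corollary 2

By conditional Jensen's inequality, $\mathcal E_p(\tilde\pi_1^N,\pi_1)\le\mathcal E_p(\pi_1^N,\pi_1)$. It is therefore enough to prove Theorem 5 for $\tilde\pi=\tilde\pi_1^N$.

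*Part (a).* Let $\varphi=\mathbf 1\{u=0\}$ and $M\ge1$. Then $(\varphi,\pi_1)=0$, while
$$
(\varphi,\tilde\pi)\ge\frac{KM}{KM+\sum_ig_1(\bar x_1^{(i)})}.
$$
The sum has expectation at most $N$. Jensen's inequality gives $\mathbb E(\varphi,\tilde\pi)\ge KM/(KM+N)$, which proves the claim.

*Part (b).* Let $\sigma V_i$ be the $u$-coordinate of $\tilde x_1^{(i)}$. The weights are $w_i=e^{-|V_i|^2/2}/T$, where $T=\sum_ie^{-|V_i|^2/2}$.

Partition $\mathsf X$ into finitely many sets $E_l$ of $\pi_1$-mass at most $\delta$. Averaging the squared error over test functions with independent uniform signs on these sets gives
$$
\epsilon^2\ge\mathbb E\sum_l(\tilde\pi(E_l)-\pi_1(E_l))^2\ge\mathbb E\sum_iw_i^2-2\delta .
$$
Let $\delta\to0$. By Markov's inequality, $\sum_iw_i^2\le16\epsilon^2$ with probability at least $15/16$.

Put $R=\min\{1/\sigma,\sqrt{\log(1/\epsilon)}\}$, which is at least $1$ if $\epsilon\le1/e$. For $\rho\in\{1,R\}$, define
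$$
n_\rho=\#\{i:|V_i|\le\rho\},\qquad\phi_\rho=e^{(|v|^2-\rho^2)/2}\mathbf 1\{|v|\le\rho\},\quad v=u/\sigma .
$$
Then $0\le\phi_\rho\le1$. Under $\pi_1$, $v$ is centred Gaussian with covariance $(1+\sigma^2)^{-1}I_d$. Since $\sigma\rho\le1$, there is $c_1=c_1(d)>0$ such that
$$
(\phi_\rho,\tilde\pi)=e^{-\rho^2/2}\,\frac{n_\rho}T,\qquad(\phi_\rho,\pi_1)\ge2c_1e^{-\rho^2/2}\rho^d .
$$
With probability at least $15/16$, these two integrals differ by at most $4\epsilon$. For small enough $\epsilon_0$, we have $4\epsilon\le c_1\sqrt\epsilon\le c_1e^{-\rho^2/2}\rho^d$. On that event, $n_\rho\ge c_1T\rho^d$.

With probability at least $13/16$, all three events occur. Then
$$
16\epsilon^2\ge\sum_iw_i^2\ge\frac{n_1}{eT^2}\ge\frac{c_1}{eT},\qquad\text{so}\qquad n_R\ge\frac{c_1^2R^d}{16e\,\epsilon^2}.
$$
Thus $\mathbb En_R\ge cR^d\epsilon^{-2}$ for some $c=c(d)>0$.

If $R=1/\sigma$, the claim follows from $n_R\le N$. Otherwise, note that a particle counted by $n_R$ was either moved or was sampled with $|u|\le\sigma R$. Hence $\mathbb En_R\le\bar M+N(\sigma R)^d$, and dividing by $R^d$ proves the claim. ∎

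*Proof of Corollary 2.* Suppose that the filter exists, and choose $A_1$ small. If $N\sigma^d<A_1\epsilon^{-2}$, then Theorem 4 and equality in (4.3) give $N\ge A_1\epsilon^{-2-d/\beta}$. Theorem 5(b), applied to $\xi^\circ\in\mathcal C_L$, gives the bound on $\bar M$. This proves necessity.

For sufficiency, let $\delta\in(0,1/e)$. If $N\sigma^d\ge\delta^{-2}$, then by Corollary 1 the BPF has error at most $C_0\delta$, where $C_0\ge1$ depends only on $d,\beta,L$.

Suppose instead that $N\sigma^d<\delta^{-2}$ and $N\ge\delta^{-2-d/\beta}$. Use contraction nudging with
$$
h=(N\delta^2)^{-1/d},\qquad R=2\sqrt{\log(1/\delta)} .
$$
Then $\sigma<h\le\delta^{1/\beta}$ and $\delta^{-2}\le N\det D\le2^{d/2}\delta^{-2}$. Also $\int_{|v|>R}q\le2^{d/2}e^{-R^2/4}=2^{d/2}\delta$. By Lemma 1 and Theorem 1, the error is again at most $C_0\delta$, after enlarging $C_0$. On average at most $(2\sqrt2R)^d\delta^{-2}$ particles are moved. Taking $\delta=\epsilon/C_0$ and $A_2$ large completes the proof. ∎

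## References

Agapiou S, Papaspiliopoulos O, Sanz-Alonso D, Stuart AM (2017) Importance sampling: intrinsic dimension and computational cost. Statistical Science 32(3):405–431

Akyildiz ÖD, Míguez J (2020) Nudging the particle filter. Statistics and Computing 30:305–330. arXiv:1708.07801

Calvet LE, Czellar V (2011) State-observation sampling and the econometrics of learning models. arXiv:1105.4519

Del Moral P (2004) Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications. Springer

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587

Del Moral P, Jacod J, Protter P (2001) The Monte-Carlo method for filtering with discrete-time observations. Probability Theory and Related Fields 120:346–368

Frei M, Künsch HR (2013) Bridging the ensemble Kalman and particle filters. Biometrika 100(4):781–800

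González F, Akyildiz ÖD, Crisan D, Míguez J (2024) Nudging state-space models for Bayesian filtering under misspecified dynamics. arXiv:2411.00218

Gordon NJ, Salmond DJ, Smith AFM (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. IEE Proceedings F 140:107–113

Le Gland F, Oudjane N (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Annals of Applied Probability 14(1):144–187

Rosenthal HP (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel Journal of Mathematics 8:273–303

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8(6):1348–1360

Wigren A, Murray L, Lindsten F (2018) Improving the particle filter in high dimensions using conjugate artificial process noise. arXiv:1801.07000

Zhumekenov A, Beskos A, Crisan D, Jasra A, Kantas N (2026) Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411
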